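\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALG}{\textsc{Caiman}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\title{The Exact Minimax Rate of Online TV-Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
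We study online estimation of a bounded function of total variation at most $C_n$ from $n$ noisy queries that arrive in an adversarial order. \citet{bzw} showed that the optimal cumulative squared error is $n^{1/3}C_n^{2/3}$ up to logarithmic factors. We determine these factors. If no point is queried more than $r$ times, the minimax error is
\[
\Theta\Big(\log n+n^{1/3}C_n^{2/3}\log^{2/3}\big(2+\min\{r,n/C_n\}\big)\Big).
\]
Thus the leading term has no logarithm when the queries are distinct, whatever their order, while unrestricted repetition costs a factor $\log^{2/3}n$ at fixed $C_n$. One algorithm attains this rate in near-linear time without knowing $C_n$ or $r$. The same rate holds for regret against adversarial labels. In particular, the minimax regret of online isotonic regression is $\Theta(n^{1/3})$, which closes the gap left by \citet{kkm}.
\end{abstract}

\section{Introduction}\label{sec:intro}

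\emph{Total variation} (TV) denoising \citep{rof} is a standard way to recover a signal that is flat in some places and changes abruptly in others. Its statistical model is the class
\[
\mathcal F(C_n)=\Big\{f:[n]\to[-B,B]\ \Big|\ \TV(f):=\sum_{i=2}^n|f(i)-f(i-1)|\le C_n\Big\},\qquad [n]:=\{1,\dots,n\}.
\]
When one noisy sample of every $f(i)$ is available at once, the minimax total squared error has order $n^{1/3}C_n^{2/3}$ \citep{dj98}.

\citet{bzw} posed an online version, in which an adversary picks the query points, possibly with repetition, and each value must be predicted before its sample is seen. Their algorithm \textsc{Aligator} has error $\tilde O(n^{1/3}C_n^{2/3})$ without knowing $C_n$. The notation $\tilde O$ hides logarithms, and in their explicit bound the hidden factor is $\log^4n$. Later work has widened the setting considerably (Section~\ref{sec:lit}), but all the online guarantees we know for this class keep a logarithmic factor. They therefore leave open whether the online problem is harder than the offline one in its leading term.

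We show that it is harder, and that the sole cause is repetition. With distinct queries, in any order, the offline rate can be attained up to a constant factor and an additive $\log n$. With repeated queries the adversary can stage many noisy binary searches, and every learner loses a further factor that we compute exactly.

\subsection{Problem Setup}\label{sec:setup}

The game is shown in Fig.~\ref{fig:game}. The $n$ ordered design points are known in advance, so we identify them with $[n]$. We assume $n\ge2$ throughout.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\linewidth}
\begin{enumerate}[itemsep=0pt]
\item The learner announces a strategy, and the adversary fixes $f\in\mathcal F(C_n)$.
\item For $t=1,\dots,n$: the adversary reveals $i_t\in[n]$, the learner predicts $\hat y_t$, and the learner observes $y_t=\theta_t+\epsilon_t$, where $\theta_t:=f(i_t)$.
\item The learner's error is $\sum_{t=1}^n(\hat y_t-\theta_t)^2$.
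\end{enumerate}
\end{minipage}}
\caption{\emph{The online estimation game.}}\label{fig:game}
\end{figure}

The queries have \emph{multiplicity at most $r$} if every index occurs at most $r$ times among $i_1,\dots,i_n$. Here $r\in[n]$, and $r=n$ is no restriction. Our upper bounds allow $i_t$ to depend on the past. We write $\E_t$ for expectation given the past and $i_t$.

\medskip\noindent\textbf{Assumption 1.} Given the past and $i_t$, the noise $\epsilon_t$ is symmetric about zero and $\E_t\epsilon_t^2\le\sigma^2$. The learner knows $B>0$ and $\sigma>0$.
\medskip

Let $R_n^*(C_n,r)$ be the minimax expected error when the noise is iid $N(0,\sigma^2)$ and the adversary secretly fixes, before play, both $f$ and a query sequence of multiplicity at most $r$. The case $r=n$ is exactly the game of \citet{bzw}. Our rates are expressed through
\begin{equation}\label{eq:psi}
\Psi_n(C,r,\sigma):=n^{1/3}C^{2/3}\sigma^{4/3}\log^{2/3}\big(2+\min\{r,n\sigma/C\}\big).
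\end{equation}
The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

\subsection{Notes on novelty and contributions}

\begin{enumerate}
\item We give an algorithm whose error has leading term $\Psi_n(C_n,r,\sigma)$ with high probability (Theorem~\ref{thm:main}). It does not know $C_n$, $r$ or the confidence level, and it tolerates heavy-tailed symmetric noise.
\item We prove a matching lower bound for every $r$ (Theorem~\ref{thm:lower}). To our knowledge, no earlier lower bound for this game exceeds the offline rate by an unbounded factor at fixed $C_n$.
\item We obtain the same sharp rate for adversarial labels (Theorem~\ref{thm:adv}). This determines the order of the minimax regret in online isotonic regression. It also removes the logarithms from the leading term of dynamic regret for strongly convex losses on a box (Section~\ref{sec:ext}).
\end{enumerate}

The usual analysis cuts $f$ into about $n^{1/3}C_n^{2/3}$ nearly constant pieces and pays a logarithm to learn the position and height of each. We instead tile the (index, prediction) plane by rectangles at every scale and place a bettor in each rectangle. Only the rectangles near the graph of $f$ have anything to learn, and their number is controlled by $\TV(f)$. The others are used only when the prediction is far from $f$, and then the curvature of the squared loss pays for them. This decomposition is the main new ingredient.

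\subsection{Related Work}\label{sec:lit}

For the order $i_t=t$, \citet{arrows} obtained the leading term $n^{1/3}C_n^{2/3}\sigma^{4/3}$ up to logarithms, together with a lower bound of that order. \citet{bzw} handled arbitrary queries by a reduction to strongly adaptive learning. \citet{cg} extended that approach, for distinct queries, to multivariate and higher-order classes with local oracle inequalities. Their bounds also pay logarithmic factors for each piece.

For adversarial losses in the order $i_t=t$, \citet{bw21,bw22} proved dynamic regret $\tilde O(1+n^{1/3}C_n^{2/3})$ under exp-concavity or strong convexity. \citet{zzs}, \citet{switch}, \citet{wzz} and \citet{li} improved the dependence on the dimension or the domain, and simplified the analysis. These results cover losses and domains that we do not treat, and are optimal up to logarithmic factors.

The closest result on the logarithms themselves is that of \citet{kkm}. For adversarial labels, distinct queries and monotone comparators in $[0,1]$, they proved that the minimax regret lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^{2/3}n)$, using $O(n^{7/3})$ time for the upper bound. Their covering argument is unaffected by repetition, so the exponent $2/3$ already appears there as an upper bound. We show that this factor can be removed in their game and is necessary in the game of \citet{bzw}. Appendix~\ref{app:related} gives the sources of the techniques we use.

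\section{Preliminaries}

The core of our algorithm plays a \emph{bounded game}: it sees $i_t$, predicts a number in $[0,1]$, and then sees an arbitrary outcome $o_t\in[0,1]$. We recall the tools it needs.

\subsection{Defensive Forecasting}

For a continuous $S:[0,1]\to\mathbb R$, let $\mathrm{Root}(S)$ be $0$ if $S(0)\le0$; otherwise $1$ if $S(1)\ge0$; and otherwise a zero of $S$, chosen by a fixed rule. In each case $p=\mathrm{Root}(S)$ satisfies
\begin{equation}\label{eq:root}
S(p)(o-p)\le0\qquad\text{for all }o\in[0,1].
\end{equation}
So an opponent who stakes $S(p)$ on the residual $o-p$ cannot profit \citep{vts}.

\subsection{Exponential Weights and Tree Bettors}\label{sec:trees}

In the bounded game, averaging $N$ forecasters with weights proportional to $\exp(-\frac12\cdot\text{past squared loss})$ gives a total loss within $2\log N$ of that of each of them \citep[Chapter 3]{cbl}. We also use the following consequence of Jensen's inequality, for distributions $P,Q$ on a finite set:
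\begin{equation}\label{eq:dv}
\log\E_Pe^{X}\ge\E_QX-\KL(Q\|P).
\end{equation}

A \emph{dyadic interval} is a set $\{k\ell+1,\dots,(k+1)\ell\}$ with $k\ge0$ an integer and $\ell\in\{1,2,4,\dots\}$. Fix a dyadic interval $I$ and \emph{stakes} $\lambda(\ell)\in(0,1/2]$. Grow a random labelled tree $T$ from the root $I$ as follows. A node of length greater than one is either split into its halves or made a leaf with label $-1$, $0$ or $1$, each option having probability $1/4$. A node of length one takes each label with probability $1/3$. Call this law $P$. A tree with $|T|$ nodes has $P(T)\ge4^{-|T|}$. It defines a function $g_T$ on $I$, equal on each leaf $J$ to $\lambda(|J|)$ times the label of $J$.

\begin{definition}
The \emph{tree bettor} on $I$ receives updates $(j,x)\in I\times[-1,1]$. After updates $(j_1,x_1),\dots,(j_k,x_k)$, its \emph{wealth} and its \emph{bet} at $i\in I$ are
\[
Z=\E_P\prod_{u\le k}\big(1+x_ug_T(j_u)\big),\qquad b(i)=\frac1Z\,\E_P\Big[g_T(i)\prod_{u\le k}\big(1+x_ug_T(j_u)\big)\Big].
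\]
\end{definition}

A further update $(i,x)$ multiplies $Z$ by $1+xb(i)$. Both quantities can be computed by context-tree weighting \citep{ctw}. For each node $J$ store $\Pi_J^\pm=\prod_{u:j_u\in J}(1\pm x_u\lambda(|J|))$ and
\[
Z_J=\tfrac14\big(1+\Pi_J^++\Pi_J^-+Z_{J'}Z_{J''}\big),
\]
where $J',J''$ are the halves of $J$. For $|J|=1$ use $Z_J=\frac13(1+\Pi_J^++\Pi_J^-)$. Then $Z=Z_I$. All entries of an untouched node equal one and need not be stored. An update changes one path and takes $O(\log(2|I|))$ operations. A trial update with $x=1$ gives $b(i)$ at the same cost.

\section{Main Results}

\subsection{Algorithm}\label{sec:algo}

The base forecaster has three parameters, all integer powers of two: a variance level $v\le1$, a resolution $h\le v/2$, and a multiplicity guess $\bar r\ge1$. Its \emph{scales} are $s\in\{h,2h,\dots,1/2\}$, and every sum over $s$ is over this set. Put $\eta=1/80$ and
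\[
A_s=s\mathbb Z\cap[0,1],\qquad H_{s,a}(p)=\big(1-|p-a|/s\big)_+\quad(a\in A_s),\qquad W_s=vs^2/h^4 .
\]
The hat functions $H_{s,a}$, $a\in A_s$, sum to one on $[0,1]$. The width $W_s$ is a power of two and $W_s\ge v/h^2\ge4$.

\begin{definition}
A \emph{cell} is a triple $c=(s,a,I)$, where $s$ is a scale, $a\in A_s$, and $I$ is a dyadic interval of length $W_s$ that meets $[n]$. It holds a tree bettor on $I$ with stakes
\[
\lambda_s(\ell)=\eta\min\Big\{1,\ \max\big\{s/v,\ (v\bar r\ell)^{-1/2}\big\}\Big\}.
\]
\end{definition}

Since $W_s\ge v/s^2$, the stake at the root is $\lambda_s:=\lambda_s(W_s)=\eta\min\{1,s/v\}$. Halving $\ell$ multiplies the stake by a factor in $[1,\sqrt2]$. Cells of scale $s$ receive the weight
\[
\kappa_s:=4s/\lambda_s=4\max\{s,v\}/\eta .
\]
Fig.~\ref{fig:algo} defines the base forecaster $\cB$, an aggregate $\cA$ that removes the parameters $h$ and $\bar r$, and our estimator \ALG{} (\textbf{CA}ncell\textbf{I}ng \textbf{M}ultiscale w\textbf{A}gers o\textbf{N}line). We write $\clip_b$ for projection onto $[-b,b]$.

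\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Base forecaster $\cB(v,h,\bar r)$.} In round $t$:
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Receive $i_t$. Let $\mathcal C_t$ be the set of cells with $i_t\in I$, and let $b_{c,t}$ be the bet of cell $c$ at $i_t$.
\item Predict $p_t=\mathrm{Root}(S_t)$, where $S_t(p)=\sum_{c\in\mathcal C_t}\kappa_sH_{s,a}(p)\,b_{c,t}$.
\item Receive $o_t$. Send the update $\big(i_t,\ H_{s,a}(p_t)(o_t-p_t)\big)$ to each $c\in\mathcal C_t$.
\end{enumerate}
\medskip
\textbf{Aggregate $\cA(v)$.} Predict the exponentially weighted average $q_t$ of the forecasters $\cB(v,h,\bar r)$ with
\[
h\in\{v2^{-j}:1\le j\le\lceil\log_2n\rceil\},\qquad \bar r\in\{2^{2^k}:0\le k\le\lceil\log_2\log_2n\rceil\}.
\]
\textbf{\ALG{}.} Inputs: $n,B,\sigma$. Let $G=B+\sigma$, and let $v$ be the least power of two with $v\ge\sigma^2/(18G^2)$. In round $t$:
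\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Pass $i_t$ to $\cA(v)$ and obtain $q_t$. Set $z_t=6G(q_t-\frac12)$ and predict $\hat y_t=\clip_B(z_t)$.
\item Receive $y_t$. Set $\tilde y_t=\hat y_t+\clip_{2G}(y_t-\hat y_t)$ and pass $o_t=\frac12+\tilde y_t/(6G)\in[0,1]$ to $\cA(v)$.
\end{enumerate}
\end{minipage}}
\caption{\emph{The \ALG{} algorithm and its components.}}\label{fig:algo}
\end{figure}

\subsection{Performance Guarantees}

Complete proofs of the three theorems are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
In the game of Fig.~\ref{fig:game}, let Assumption 1 hold, let $0<C_n\le2Bn$, and let the queries have multiplicity at most $r$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, \ALG{} satisfies
\[
\sum_{t=1}^n(\hat y_t-\theta_t)^2\ \lesssim\ \Psi_n(C_n,r,\sigma)+G^2\log\frac n\delta+GC_n\log^2\frac{4nG^2}{\sigma C_n},\qquad G=B+\sigma.
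\]
\end{theorem}

\begin{proof}[Proof Sketch]
Consider the bounded game with $v=1$ and $\TV(f)\le C$. We write $f(i)-p$ as a sum over cells. Above the finest scale, the term of scale $s$ vanishes unless $|f(i)-p|$ has order $s$. Each bettor competes with its own term, and by \eqref{eq:root} the bettors cannot profit jointly. This bounds the correlation between $f(i_t)-p_t$ and the residuals, and hence the regret. At scale $s$ the terms, normalized to $[-1,1]$, have total variation $O(C/s)$. A unit of variation costs $O(\log(2r)+\log(s/h))$, because the growing stakes make deep levels of the trees geometrically cheap. The sum over scales is dominated by $s=h$, giving $nh^2+(C/h)\log(2r)$ plus smaller terms. It remains to optimize $h$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\sigma_0=\min\{B,\sigma\}$. For all $r\in[n]$ and $0<C_n\le n\sigma_0$,
\[
R_n^*(C_n,r)\ \gtrsim\ \Psi_n(C_n,r,\sigma_0)+\sigma_0^2\log n .
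\]
\end{theorem}

\begin{corollary}\label{cor:rate}
Fix $B,\sigma>0$. Uniformly over $n\ge2$, $r\in[n]$ and $0<C_n\le2Bn$,
\[
R_n^*(C_n,r)=\Theta\Big(\log n+n^{1/3}C_n^{2/3}\log^{2/3}\big(2+\min\{r,n/C_n\}\big)\Big),
\]
and \ALG{} attains this rate for all $C_n$ and $r$ at once.
\end{corollary}

\begin{proof}
The algorithm does not depend on $\delta$, so Theorem~\ref{thm:main} integrates to a bound in expectation. Its last term is $O(C_n(n/C_n)^{1/3})$, because $\log^2x\lesssim x^{1/3}$ for $x\ge1$. For the lower bound, apply Theorem~\ref{thm:lower} with budget $\min\{C_n,n\sigma_0\}$.
\end{proof}

\begin{theorem}\label{thm:adv}
Take any queries of multiplicity at most $r$ and any outcomes $o_t\in[0,1]$. For all $0<C\le n$ and all $f:[n]\to[0,1]$ with $\TV(f)\le C$, the forecaster $\cA(1)$ satisfies
\[
\sum_{t=1}^n(q_t-o_t)^2-\sum_{t=1}^n(f(i_t)-o_t)^2\ \lesssim\ \log n+\Psi_n(C,r,1).
\]
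For all such $n,C,r$, every forecaster has worst-case regret $\gtrsim\log n+\Psi_n(C,r,1)$.
\end{theorem}

\begin{remark}
The leading term of Theorem~\ref{thm:main} does not involve $B$, and for $\sigma\le B$ it matches Theorem~\ref{thm:lower} up to a universal constant. We do not claim that the other two terms depend optimally on $B/\sigma$.
\end{remark}

\begin{remark}
Suppose the learner is told how often each index will be queried, though not in which order. It can then make one copy of the index per query, which gives a game with $r=1$ and no larger total variation. The factor $\log^{2/3}$ is thus the price of not knowing where the queries will accumulate.
\end{remark}

\begin{proposition}\label{prop:time}
$\cA(v)$ uses $O(n\log^5(n/v))$ arithmetic operations. Hence \ALG{} uses $O(n\log^5(nG/\sigma))$.
\end{proposition}

\begin{proof}
$S_t$ is affine between consecutive points of $A_h$. Bisection on $A_h$ followed by one interpolation finds an exact root with $O(\log(1/h))$ evaluations. An evaluation or an update involves at most two cells per scale, and each costs $O(\log(n/v))$. Cells are created on first use. There are $O(\log^2n)$ base forecasters, and $1/h\le2n/v$ for each.
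\end{proof}

\section{Extensions}\label{sec:ext}

\textbf{Online isotonic regression.} The game of \citet{kkm} is the bounded game with distinct queries and non-decreasing comparators $f:[n]\to[0,1]$. These have $\TV(f)\le1$. Theorem~\ref{thm:adv} with $r=C=1$, together with their $\Omega(n^{1/3})$ lower bound, gives the following.

\begin{corollary}
The minimax regret of online isotonic regression is $\Theta(n^{1/3})$, and it is attained up to a constant factor with $O(n\log^5n)$ operations.
\end{corollary}

\noindent\textbf{Strongly convex losses.} The coordinatewise surrogate losses of \citet{bw22} now give a version of their bound with no logarithm in the leading term.

\begin{corollary}
Let the losses $L_t$ be $\mu$-strongly convex on $[-B,B]^d$ with $\|\nabla L_t\|_\infty\le\Gamma$, and put $Y=B+\Gamma/\mu$. There is an algorithm with iterates $x_t\in[-B,B]^d$ such that, for all $u_1,\dots,u_n\in[-B,B]^d$,
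\[
\sum_{t=1}^n\big(L_t(x_t)-L_t(u_t)\big)\lesssim\mu Y^2d\log n+\mu Y^{4/3}(dn)^{1/3}\Big(\sum_{t=2}^n\|u_t-u_{t-1}\|_1\Big)^{2/3}.
\]
\end{corollary}

\begin{proof}
In each coordinate run $\cA(1)$ with $i_t=t$, rescaled to $[-Y,Y]$. When it outputs $z$, play $x=\clip_B(z)$. Let $y=x-g/\mu$, where $g$ is that coordinate of $\nabla L_t(x_t)$, and let $u$ be that coordinate of $u_t$. By strong convexity, $L_t(x_t)-L_t(u_t)$ is at most $\mu/2$ times the sum over coordinates of
\[
2(x-y)(x-u)-(x-u)^2=(x-y)^2-(u-y)^2 .
\]
If $(z-x)(y-x)\le0$, feed back the outcome $y'=y$; here $|x-y|\le|z-y|$. Otherwise feed back $y'=x$; here $x=\pm B$ and $y$ lies beyond it, so $(x-y)(x-u)\le0$. In both cases the display is at most $(z-y')^2-(u-y')^2$. Apply Theorem~\ref{thm:adv} with $r=1$, and then H\"older's inequality across coordinates.
\end{proof}

\section{Concluding Discussion}

For fixed $B$ and $\sigma$, we have determined the minimax error of online TV-denoising up to constants, jointly in the horizon, the variation and the query multiplicity. Stochastic and adversarial labels give the same rate. Our algorithm is slower than the $O(n\log n)$ time of \textsc{Aligator} by a polylogarithmic factor. We have not optimized its constants or tested it empirically. It remains open whether the exact rate can be reached in $O(n\log n)$ time, or without knowledge of $B$ and $\sigma$.

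\appendix

\section{More on Related Work}\label{app:related}

In the offline problem, adaptation without logarithmic loss is classical \citep{bm,zhang}, and we claim nothing new there. Chaining for online regression was developed by \citet{rs} and \citet{gg}. \citet{lgw} give a wavelet version for Besov spaces of continuous functions, which exclude jumps.

Forecasting by a fixed point against hat functions of the forecast goes back to \citet{kf} and to defensive forecasting \citep{vts}. \citet{nr} recently combined the same root rule with second-order regret bounds, for boosting. Our bettors use the multiplicative update of \citet{prod} with a tree prior in the style of \citet{ctw}. Lemma~\ref{lem:decomp} is modelled on the Whitney decomposition from analysis. Representing a comparator as an average of sequences with few switches appears in \citet{ls} and \citet{switch}. The random truncation in Lemma~\ref{lem:tree} is the ``Russian roulette'' device of Monte Carlo simulation \citep[see][]{rg}. Our lower bound is a noisy, many-block version of the binary search argument for thresholds \citep{littlestone}, whose noiseless form also gives the logarithmic lower bound for the noise-free game of \citet{kkm}.

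\section{Proofs of Technical Results}\label{app:proofs}

\subsection{Proof strategy for Theorem~\ref{thm:main}}

Most of the work concerns the bounded game. Fix the parameters $(v,h,\bar r)$. The first lemma splits a prediction error into contributions from the different scales.

\begin{lemma}\label{lem:decomp}
There are functions $\psi_{s,a}:[0,1]\to[-1,1]$, one for each scale $s$ and each $a\in A_s$, such that for all $z,z',p\in[0,1]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $z-p=\sum_s4s\sum_{a\in A_s}H_{s,a}(p)\psi_{s,a}(z)$;
\item $\psi_{s,a}(z)=0$ if $|z-a|\ge9s$, and also if $s>h$ and $|z-a|\le2s$;
\item $\sum_{a\in A_s}|\psi_{s,a}(z)-\psi_{s,a}(z')|\le9|z-z'|/s$.
\end{enumerate}
\end{lemma}

The second represents a function of bounded variation, without bias, by a small random tree. The cost of a unit of variation is
\[
D_s:=\sum_{\ell\in\{1,2,4,\dots,W_s\}}\frac{\lambda_s}{\lambda_s(\ell)}\ \ge1 .
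\]

\begin{lemma}\label{lem:tree}
Fix a cell $(s,a,I)$. Its prior satisfies $\E_Pg_T(i)=0$ and $\E_Pg_T(i)^2\le2\lambda_s^2$ for all $i\in I$. Moreover, for every $\phi:I\to[-1,1]$ of total variation $V$ there are a law $Q$ on labelled trees and a function $\gamma:I\to[0,\infty)$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\E_Qg_T(i)=\lambda_s\phi(i)$ for all $i\in I$;
\item $\KL(Q\|P)\le(1+2D_sV)\log4$;
\item $\E_Qg_T(i)^2\le\min\{\eta\lambda_s,\ \lambda_s^2|\phi(i)|+\gamma(i)\}$ for all $i\in I$, and $v\bar r\sum_{i\in I}\gamma(i)\le2\eta^2D_sV$.
\end{enumerate}
\end{lemma}

Now fix $f:[n]\to[0,1]$ with $\TV(f)\le C$, where $0<C\le n$, and set $f(i)=f(n)$ for $i>n$. The \emph{target} of a cell $c=(s,a,I)$ is the function $\phi_c=\psi_{s,a}\circ f$ on $I$. Let $V_c$ be its total variation. Call $c$ \emph{near} if $|f(i)-a|<9s$ for some $i\in I$, and \emph{far} otherwise. A far cell has target zero. Put
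\[
K:=\sum_{c\text{ near}}\kappa_s(1+2D_sV_c),\qquad \xi_t:=o_t-f(i_t).
\]
We call $w_t$ \emph{predictable} if it is determined by $f$, the parameters, $i_1,\dots,i_t$ and $o_1,\dots,o_{t-1}$.

\begin{lemma}\label{lem:base}
There are predictable $w_t\in[0,1]$ such that, on every sequence of multiplicity at most $\bar r$, the forecaster $\cB(v,h,\bar r)$ satisfies
\[
\sum_t\big((p_t-o_t)^2-\xi_t^2\big)\le nh^2+4K+\sum_tw_t(\xi_t^2-v).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
If $h\ge v/(2n)$, then
\[
K\lesssim\log n+nh^2+\frac{vC}h\log\big(2\min\{\bar r,v/h^2\}\big)+C\log^2(1/h).
\]
\end{lemma}

Choosing $h$ and $\bar r$ gives one pathwise inequality, from which both upper bounds will follow.

\begin{lemma}\label{lem:master}
For each $r\in[n]$ there are predictable $w_t\in[0,1]$ such that, on every sequence of multiplicity at most $r$, the forecaster $\cA(v)$ satisfies
\[
\sum_t\big((q_t-o_t)^2-\xi_t^2\big)-\sum_tw_t(\xi_t^2-v)\ \lesssim\ \log n+\Psi_n(C,r,\sqrt v)+C\log^2\frac{2n}{vC}.
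\]
\end{lemma}

\subsection{Omitted Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Let $\tau_s(u)=\mathrm{sign}(u)\min\{|u|,(4s-|u|)_+\}$. This function is $1$-Lipschitz and bounded by $2s$. It equals $u$ for $|u|\le2s$ and vanishes for $|u|\ge4s$. For each scale $s$, and also for $s=1$, define
\[
F_s(z,p)=\sum_{a\in A_s}H_{s,a}(p)\tau_s(z-a).
\]
Linear interpolation reproduces affine functions, so $F_1(z,p)=z-p$. Set
\[
\psi_{s,a}(z)=\frac{F_{2s}(z,a)-\one\{s>h\}\tau_s(z-a)}{4s}.
\]
The function $F_{2s}(z,\cdot)$ is affine between consecutive points of $A_s$. Hence
\[
4s\sum_{a\in A_s}H_{s,a}(p)\psi_{s,a}(z)=F_{2s}(z,p)-\one\{s>h\}F_s(z,p).
\]
The sum over $s$ telescopes to $F_1(z,p)$, which proves (i).

Write $u=z-a$. Then $F_{2s}(z,a)$ equals $\tau_{2s}(u)$ if $a\in A_{2s}$, and $\frac12(\tau_{2s}(u-s)+\tau_{2s}(u+s))$ otherwise. In either case it is $1$-Lipschitz in $z$, is bounded by $4s$, equals $u$ for $|u|\le3s$, and vanishes for $|u|\ge9s$. This gives (ii). Neither $F_{2s}(z,a)$ nor $\tau_s(u)$ can have the sign opposite to $u$, so $|\psi_{s,a}|\le1$.

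Finally, $|\psi_{s,a}'|\le1/(2s)$ almost everywhere, and any point lies in at most $18$ of the intervals $(a-9s,a+9s)$. Integrating $\sum_a|\psi_{s,a}'|\le9/s$ gives (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
The prior mean is zero by symmetry. Under $P$, the node of depth $j$ containing $i$ is reached with probability $4^{-j}$, and its squared stake is at most $2^j\lambda_s^2$. Summing over $j$ bounds the second moment.

We construct $Q$ in two steps. First draw one $U$ uniformly from $[0,1)$ and put $\chi(i)=\lfloor\phi(i)+U\rfloor\in\{-1,0,1\}$. Then $\E\chi(i)=\phi(i)$ and $\E|\chi(i)|=|\phi(i)|$. The rounding preserves order, so $\E|\chi(i+1)-\chi(i)|=|\phi(i+1)-\phi(i)|$. The number $k$ of jumps of $\chi$ therefore has $\E k\le V$.

Let $T_\chi$ be the tree that splits exactly the nodes on which $\chi$ is not constant. It has at most $k$ internal nodes of each length, and so at most $2k$ nodes of each length $\ell<W_s$.

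Second, given $\chi$, grow $T$ from the root. A node on which $\chi$ is constant becomes a leaf labelled with that constant. Any other node, of length $\ell$, is split with probability $\lambda_s(\ell)/\lambda_s(\ell/2)$ and otherwise becomes a leaf labelled $0$. Let $Q$ be the unconditional law of $T$. The splitting probabilities telescope, so given $\chi$, a node of $T_\chi$ of length $\ell$ is reached with probability $\lambda_s/\lambda_s(\ell)$.

Let $\ell_i$ be the length of the leaf of $T_\chi$ containing $i$. If that leaf is reached, then $g_T(i)=\lambda_s(\ell_i)\chi(i)$. Otherwise $g_T(i)=0$. Thus
\[
\E[g_T(i)\mid\chi]=\lambda_s\chi(i),\qquad \E[g_T(i)^2\mid\chi]=\lambda_s\lambda_s(\ell_i)|\chi(i)|,\qquad \E[\,|T|\mid\chi]\le1+2kD_s .
\]
The first identity gives (i). The last bound gives (ii), since $\KL(Q\|P)\le\E_Q\log(1/P(T))\le\E_Q|T|\log4$. The middle identity gives the first part of (iii), with
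\[
\gamma(i)=\E\big[\lambda_s\lambda_s(\ell_i)\one\{\lambda_s(\ell_i)>\lambda_s\}\big].
\]
If $\lambda_s(\ell)>\lambda_s$, then $\ell<W_s$ and $\lambda_s(\ell)^2\le\eta^2/(v\bar r\ell)$. A leaf of such a length contributes
\[
\ell\lambda_s\lambda_s(\ell)\le\frac{\eta^2}{v\bar r}\cdot\frac{\lambda_s}{\lambda_s(\ell)}
\]
to the sum over $i$ inside the expectation. There are at most $2k$ leaves of each such length. Summing over $\ell$ and using $\E k\le V$ completes (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $\rho_t=o_t-p_t$ and $e_t=f(i_t)-p_t$, so that $\rho_t=e_t+\xi_t$. For a cell $c=(s,a,I)$ put $H_{c,t}=H_{s,a}(p_t)\one\{i_t\in I\}$. For each $t$, these numbers sum to one over the cells of any one scale. Let $Z_c$ be the final wealth of $c$. By $\log(1+x)\le x$ and \eqref{eq:root},
\begin{equation}\label{eq:wealth}
\sum_c\kappa_s\log Z_c=\sum_t\sum_{c\in\mathcal C_t}\kappa_s\log(1+H_{c,t}\rho_tb_{c,t})\le\sum_tS_t(p_t)\rho_t\le0 .
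\end{equation}

For a near cell, let $Q_c$ and $\gamma_c$ be given by Lemma~\ref{lem:tree} with $\phi=\phi_c$. For a far cell, let $Q_c$ be its prior $P_c$ and let $\gamma_c=0$. In both cases $\E_{Q_c}g_T=\lambda_s\phi_c$. By \eqref{eq:dv} and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log Z_c\ge\sum_tH_{c,t}\rho_t\lambda_s\phi_c(i_t)-\sum_tH_{c,t}\rho_t^2\,\E_{Q_c}g_T(i_t)^2-\KL(Q_c\|P_c),
\]
where we also used $H_{c,t}^2\le H_{c,t}$. Multiply by $\kappa_s$ and sum over cells. Since $\kappa_s\lambda_s=4s$, Lemma~\ref{lem:decomp}(i) turns the first term into $\sum_te_t\rho_t$. Far cells have zero divergence. So \eqref{eq:wealth} gives
\begin{equation}\label{eq:corr}
\sum_te_t\rho_t\le\sum_t\omega_t\rho_t^2+K\log4,\qquad \omega_t:=\sum_c\kappa_sH_{c,t}\,\E_{Q_c}g_T(i_t)^2 .
\end{equation}
The $\omega_t$ are predictable. Every second moment above is at most $2\eta\lambda_s$, so $\omega_t\le8\eta\sum_ss\le8\eta$.

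We claim that whenever $H_{c,t}>0$,
\[
\E_{Q_c}g_T(i_t)^2\le2\lambda_s^2\,\one\big\{s\le\max\{h,|e_t|\}\big\}+\gamma_c(i_t).
\]
Indeed, $H_{c,t}>0$ implies $|p_t-a|<s$. If $c$ is far, then $|e_t|>8s$, and the bound for the prior applies. If $c$ is near and $s>\max\{h,|e_t|\}$, then $|f(i_t)-a|<2s$, so $\phi_c(i_t)=0$ by Lemma~\ref{lem:decomp}(ii). The claim for near cells now follows from Lemma~\ref{lem:tree}(iii).

We have $2v\kappa_s\lambda_s^2=8vs\lambda_s\le8\eta s^2$ and $\sum_{s\le x}s^2\le\frac43x^2$. Each index is queried at most $\bar r$ times. Therefore
\begin{equation}\label{eq:omega}
v\sum_t\omega_t\le11\eta\sum_t(h^2+e_t^2)+v\bar r\sum_c\kappa_s\sum_{i\in I}\gamma_c(i)\le11\eta\Big(nh^2+\sum_te_t^2\Big)+\eta^2K .
\end{equation}
Finally, $(p_t-o_t)^2-\xi_t^2=2e_t\rho_t-e_t^2$ and $\rho_t^2\le2e_t^2+2\xi_t^2$. Using \eqref{eq:corr} and then \eqref{eq:omega},
\begin{align*}
\sum_t\big((p_t-o_t)^2-\xi_t^2\big)&\le4\sum_t\omega_t\xi_t^2+(32\eta-1)\sum_te_t^2+3K\\
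&\le4\sum_t\omega_t(\xi_t^2-v)+(76\eta-1)\sum_te_t^2+44\eta nh^2+(3+4\eta^2)K .
\end{align*}
Since $\eta=1/80$, the lemma holds with $w_t=4\omega_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix a scale $s$. At most $1+n/W_s$ intervals $I$ occur. If $f$ has variation $V(I)$ on $I$, then at most $19+V(I)/s$ of the cells $(s,a,I)$ are near. Also $\sum_IV(I)\le C$. By Lemma~\ref{lem:decomp}(iii), the $V_c$ of scale $s$ sum to at most $9C/s$. As $D_s\ge1$,
\begin{equation}\label{eq:K}
K\lesssim\sum_s\max\{s,v\}\Big(1+\frac n{W_s}+\frac{CD_s}s\Big).
\end{equation}
The first term sums to at most $1+v\log_2(2n/v)\lesssim\log n$. For the second, $\max\{s,v\}\le vs/h$, so it sums to at most $\sum_snh^3/s\le2nh^2$.

For the third, note that $D_s$ has $\log_2(2W_s)\le4\log_2(1/h)$ summands, each at most one. If $s<v$, the summand for $\ell$ equals $\max\{s/v,\min\{1,(\bar r\ell s^2/v)^{1/2}\}\}$. Hence, for all $s$,
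\[
\max\{s,v\}D_s\le4s\log_2(1/h)+vD_s',\qquad D_s':=\sum_{\ell\in\{1,2,4,\dots,W_s\}}\min\{1,(\bar r\ell s^2/v)^{1/2}\}.
\]
Counting summands gives $D_s'\le1+\log_2(v/h^2)+2\log_2(s/h)$. On the other hand, $\bar rW_ss^2/v=\bar r(s/h)^4$. So at most $1+\log_2\bar r+4\log_2(s/h)$ summands equal one, and the rest form a geometric series with sum less than $4$. Together,
\[
D_s'\le5+\log_2\min\{\bar r,v/h^2\}+4\log_2(s/h).
\]
There are $\log_2(1/h)$ scales, and $\sum_s(1+\log_2(s/h))/s\lesssim1/h$. The third term of \eqref{eq:K} therefore sums to at most a constant times $C\log^2(1/h)+(vC/h)\log(2\min\{\bar r,v/h^2\})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
Aggregation costs $O(\log n)$. By Lemmas~\ref{lem:base} and~\ref{lem:count}, it suffices to find grid values $h$ and $\bar r\ge r$, depending only on $n,v,C,r$, with
\begin{equation}\label{eq:tune}
nh^2+\frac{vC}h\log\big(2\min\{\bar r,v/h^2\}\big)+C\log^2\frac1h\ \lesssim\ 1+\Psi_n(C,r,\sqrt v)+C\log^2\frac{2n}{vC}.
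\end{equation}
Take the least grid value $\bar r\ge r$, so that $\bar r\le2r^2$. Let $\Lambda=\log(2+\min\{r,n\sqrt v/C\})\ge\log2$ and $h_*=(vC\Lambda/n)^{1/3}$. Then
\[
nh_*^2=vC\Lambda/h_*=\Psi_n(C,r,\sqrt v).
\]

If $h_*\le v/2$, take the least grid value $h\ge h_*$. Then $h\le\max\{2h_*,v/n\}$, so $nh^2\le4nh_*^2+1$. Next, $v/h^2\le(n\sqrt v/(C\Lambda))^{2/3}$, so $\log(2\min\{\bar r,v/h^2\})\lesssim\Lambda$. Lastly $1/h\le1/h_*\le2n/(vC)$. These three bounds give \eqref{eq:tune}.

If $h_*>v/2$, take $h=v/2$. Then $nh^2\le nh_*^2$, and the other two terms are $O(C\log^2(2/v))$. This gives \eqref{eq:tune} because $C\le n$.
\end{proof}

\subsection{Proof of the upper bounds: Theorems~\ref{thm:main} and~\ref{thm:adv}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:master} to the comparator $\frac12+f/(6G)$, with $C=C_n/(6G)\le n$. Then $\xi_t=(\tilde y_t-\theta_t)/(6G)$. Put
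\[
d_t=\frac{z_t-\theta_t}{6G},\qquad X_t=(q_t-o_t)^2-\xi_t^2=d_t^2-2d_t\xi_t .
\]
Since $|\theta_t|\le B$, we have $|\hat y_t-\theta_t|\le6G|d_t|$.

\emph{The effect of clipping.} The value $\tilde y_t$ is the projection of $y_t$ onto $[\hat y_t-2G,\hat y_t+2G]$, and this interval contains $\theta_t$. So $|\tilde y_t-\theta_t|\le|\epsilon_t|$ and
\begin{equation}\label{eq:var}
\E_t\xi_t^2\le\sigma^2/(36G^2)\le v/2 .
\end{equation}
Let $m(x)=\E_t\clip_{2G}(x+\epsilon_t)$. By symmetry $m(0)=0$, so $m(x)=\int_0^x\mathbb P_t(|u+\epsilon_t|<2G)\,du$. For $|u|\le2B$ the integrand is at least $\mathbb P_t(|\epsilon_t|<2\sigma)\ge3/4$, by Chebyshev's inequality. Thus $|m(x)-x|\le|x|/4$ for $|x|\le2B$. At $x=\theta_t-\hat y_t$ we have $m(x)-x=6G\,\E_t\xi_t$. Hence $|\E_t\xi_t|\le|d_t|/4$ and
\begin{equation}\label{eq:drift}
\E_tX_t\ge d_t^2/2 .
\end{equation}

\emph{Concentration.} Given the past and $i_t$, the variable $X_t$ lies in an interval of length $2|d_t|$. Hoeffding's lemma and \eqref{eq:drift} give $\E_te^{-X_t/2}\le e^{-d_t^2/4+d_t^2/8}=e^{-d_t^2/8}$. Next, $w_t$ is predictable, $w_t\xi_t^2\in[0,1]$, and $e^x\le1+2x$ on $[0,1]$. So \eqref{eq:var} gives $\E_te^{w_t\xi_t^2}\le e^{w_tv}$. It follows that
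\[
\exp\sum_t\big(d_t^2/8-X_t/2\big)\qquad\text{and}\qquad\exp\sum_tw_t(\xi_t^2-v)
\]
both have expectation at most one. By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_td_t^2\le4\sum_tX_t+8\log\frac2\delta\qquad\text{and}\qquad\sum_tw_t(\xi_t^2-v)\le\log\frac2\delta .
\]
On this event Lemma~\ref{lem:master} yields
\[
\sum_t(\hat y_t-\theta_t)^2\lesssim G^2\Big(\log\frac n\delta+\Psi_n(C,r,\sqrt v)+C\log^2\frac{2n}{vC}\Big).
\]
Since $\sigma^2/(18G^2)\le v<\sigma^2/(9G^2)$, we have $G^2\Psi_n(C,r,\sqrt v)\lesssim\Psi_n(C_n,r,\sigma)$. Finally, $x:=4nG^2/(\sigma C_n)$ satisfies $x\ge2G/\sigma\ge2$, so $2n/(vC)\le54xG/\sigma\le27x^2$ and $\log(2n/(vC))\lesssim\log x$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:adv}]
Take $v=1$ in Lemma~\ref{lem:master}. Every term $w_t(\xi_t^2-1)$ is non-positive, and $C\log^2(2n/C)\lesssim C(n/C)^{1/3}\lesssim\Psi_n(C,r,1)$.
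\end{proof}

\subsection{Proof of the lower bounds: Theorems~\ref{thm:lower} and~\ref{thm:adv}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescale so that $\sigma_0=1$. Then $B,\sigma\ge1$ and $u:=n/C_n\ge1$. Write $R^*=R_n^*(C_n,r)$. It suffices to bound the average error when $f$ and the queries are drawn jointly at random before play.

\emph{Constant functions.} Let $i_t=t$ and $f\equiv\theta$, where $\theta$ has density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. The van Trees inequality \citep{gl} bounds the Bayes squared error from below by the reciprocal of the sum of the prior and sample informations. The error in round $t$ is therefore at least $1/(\pi^2+(t-1)/\sigma^2)$. Summing over $t$ gives
\begin{equation}\label{eq:logn}
R^*\gtrsim\log n .
\end{equation}

\emph{Parameters of the binary searches.} Set
\[
L=1+\big\lfloor\tfrac13\log_2\min\{r,u\}\big\rfloor,\quad m=\big\lceil(u/L)^{2/3}\big\rceil,\quad \Delta=m^{-1/2},\quad k=\lceil m/r\rceil,\quad M=\Big\lfloor\frac n{4Lm}\Big\rfloor .
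\]
We have $L\le2^{L-1}\le\min\{r,u\}^{1/3}$. Hence $u^{4/9}\le m\le2(u/L)^{2/3}$ and $2^L\le2\min\{m,r\}$. Also $k\le2m/\min\{m,r\}$. It follows that $2^Lk\le4m$ and $M2^Lk\le n$.

\emph{The function.} Place $M$ disjoint blocks of $2^Lk$ consecutive indices in $[n]$. Divide each block into consecutive groups of $k$ indices, numbered $0,\dots,2^L-1$. Independently for each block, draw $N$ uniformly from $\{0,\dots,2^L-1\}$ and let $f=\Delta$ on groups $0,\dots,N$. Let $f=0$ everywhere else. Then $|f|\le1\le B$ and
\[
\TV(f)\le2M\Delta\le\frac n{2Lm^{3/2}}\le\frac n{2u}\le C_n .
\]

\emph{The queries.} Visit the blocks in turn, with $L$ stages in each. Write group numbers and $N$ with $L$ binary digits, most significant first. Stage $j$ uses the group whose number consists of the first $j-1$ digits of $N$, then a one, then zeros. It makes $m$ queries, cycling through the indices of that group. Different stages use different groups, so each index is queried at most $\lceil m/k\rceil\le r$ times. The stages take $MLm\le n$ rounds and leave at least $n-MLm$ indices unused. Fill the remaining rounds with distinct unused indices.

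\emph{The error.} On the group used in stage $j$ we have $f=\Delta\beta$, where $\beta$ is the $j$th digit of $N$. The indices queried in this stage, and everything seen before it, are jointly independent of $\beta$. Condition on them. In any round of the stage, $\beta$ is then a fair bit about which the learner has fewer than $m$ independent $N(\Delta\beta,\sigma^2)$ observations. Their laws $P_0,P_1$ satisfy $\KL(P_0\|P_1)\le m\Delta^2/2=1/2$. By Pinsker's inequality, $\int\min\{dP_0,dP_1\}\ge1/2$. Since $y^2+(y-\Delta)^2\ge\Delta^2/2$ for every $y$, the expected error in the round is at least $\Delta^2/8$. Summing over the $MLm$ rounds,
\[
R^*\ge\frac{ML}8\ge\frac18\Big(\frac n{4m}-L\Big)\ge\frac1{64}\,n^{1/3}C_n^{2/3}L^{2/3}-\frac L8 .
\]
This holds trivially when $M=0$. By \eqref{eq:logn}, $L\lesssim\log n\lesssim R^*$. Also $L\gtrsim\log(2+\min\{r,u\})$. Hence $R^*\gtrsim\Psi_n(C_n,r,1)$, which together with \eqref{eq:logn} proves the theorem.
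\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:adv}]
Suppose a forecaster has expected regret at most $R$ against each comparator of variation at most $C$, whenever the multiplicity is at most $r$. Use it in place of $\cA(v)$ inside \ALG{}, with $B=\sigma=1$ and $C_n=C$. The comparator $\frac12+f/12$ has variation at most $C$, so $\E\sum_tX_t\le R$. The proof of \eqref{eq:drift} used no property of $\cA(v)$. Therefore
\[
\E\sum_t(\hat y_t-\theta_t)^2\le144\,\E\sum_td_t^2\le288R,
\]
and Theorem~\ref{thm:lower} gives $R\gtrsim\log n+\Psi_n(C,r,1)$.
\end{proof}

\end{document}
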